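# Stochastic Parallel Block Cutting Planes for Separable Saddle Point Problems: Sharp Thresholds for Parallel Speedup

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many parallel rounds of block queries are needed to solve a *separable* convex-concave saddle point problem to high accuracy. There are $J$ blocks of fixed dimension $d$, the coupling is known and arbitrary, and neither smoothness nor strong convexity is assumed. We give a stochastic block method whose complexity is polylogarithmic in the accuracy and independent of the coupling. For $d\le2$ it needs only polylogarithmically many parallel passes over the blocks. For $d\ge3$ it needs $\tilde O(J^{1/2-1/d})$ passes, below the $\sqrt J$ of interior point methods, and we prove that polynomially many are necessary. Our unconditional lower bounds match the method at both ends of the tradeoff between work and rounds. For $d\ge3$, the speedup from $K$ queries per round is linear up to $K=J^{1/2+o(1)}$ and no further, and polylogarithmically many rounds first become possible at $K=J^{(d+2)/4+o(1)}$.

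## 1 Introduction

Many learning and resource allocation models consist of a large number of small convex terms tied together by one known coupling. Following Zhu and Storkey [1], we write them as **separable convex-concave saddle point (Sep-CCSP)** problems,

$$\min_{x\in[-1,1]^{Jd}}\ \max_y\ \sum_{j=1}^Jf_j(x_j)+\langle y,Ax\rangle-g^*(y),\qquad x_j\in\mathbb R^d. \tag{1}$$

Maximizing over $y$ leaves $F(x)=\sum_jf_j(x_j)+h(x)$, where $h(x)=g(Ax)$ on the cube and $h=+\infty$ outside it. We assume that $h$ is closed, proper and convex, and that each $f_j:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz in $\ell_\infty$. An *$\epsilon$-solution* is a point with $F(x)\le\min F+\epsilon$.

**Example 1.** If $g$ is the indicator of $\{b\}$, then $J$ agents minimize their total cost subject to $\sum_jA_jx_j=b$.

**Example 2.** Take a sum of convex functions, each depending on at most $d$ coordinates of a shared vector. Give each term its own copy of these coordinates, and let $h$ force the copies to agree.

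The SP-BCD method of [1] processes $K$ random blocks in parallel. Its aims are to make full use of the available processors and to need neither strong convexity nor a tuned penalty. We ask how far any method can achieve these aims.

In our model the coordinator knows $h$ and learns about the $f_j$ through queries. A *query* returns the value and a subgradient of one $f_j$ at one point. A *round* is a batch of queries chosen from the answers of earlier rounds, and may contain a block several times. We count rounds and queries, and do not charge for computation between rounds. Constants may depend on $d$, and $\tilde O,\tilde\Omega$ hide powers of $\log(J/\epsilon)$. At inverse-polynomial accuracy, with $K$ queries per round, our results are as follows.

| | $d\le2$ | $d\ge3$ |
|---|---|---|
| Largest $K$ with linear speedup | $J^{1+o(1)}$ | $J^{1/2+o(1)}$ |
| Smallest $K$ with polylogarithmic rounds | $J^{1+o(1)}$ | $J^{(d+2)/4+o(1)}$ |
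| Rounds when $K=J$ | $\tilde O(1)$ | $\tilde\Omega(J^{\frac{d-2}{3d-2}})$ and $\tilde O(J^{\frac{d-2}{2d}})$ |

Without strong convexity or an error bound, the guarantees for randomized block methods [1–4] are polynomial in $1/\epsilon$ and depend on $A$. The closest high-accuracy result is due to Dong, Jiang, Lee, Padmanabhan and Ye [5]. They solve linearly coupled problems with $\tilde O(J)$ queries, but their analysis guarantees progress on only one block at a time. Interior point methods take $\tilde O(\sqrt J)$ iterations when a barrier is available for each block, and can update the blocks lazily [6, 7]. Faster schemes are known under additional structure, such as scalar blocks with small subdeterminants [8] or submodularity [9]. Known parallel lower bounds [10–12] hide their information in a single high-dimensional function, and so say nothing about small blocks.

## 2 Primal-dual Framework for Sep-CCSP

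Assume $d\ge2$, padding scalar blocks if necessary. We shrink the duality gap of (1) by solving a short sequence of problems of the following kind.

**The cone problem.** Closed convex cones $\mathcal K_1,\dots,\mathcal K_n\subset\mathbb R^d_+$ are given by separation oracles. At a point $p\notin\mathcal K_i$ the oracle returns a *cut*, which is a linear form that is nonnegative on $\mathcal K_i$ and negative at $p$. We also know:

- a number $\varrho\in(0,1/2]$;
- points $o_i$ of norm at most 1, whose $\varrho$-balls lie in $\mathcal K_i$;
- a compact convex set $C\subset(\mathbb R^d)^n$, on which $\|x_i\|\le1/\varrho$.

The *outer cone* $O_i$ is the orthant intersected with all cuts received so far. A *witness* is a point $x^*\in C$ such that the $\varrho$-ball around each $x_i^*$ lies in $O_i$. The task is either to return $x\in C$ with $\operatorname{dist}(x_i,\mathcal K_i)\le\varrho$ for all $i$, or to stop when no witness remains.

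**Lemma 1.** *An $\epsilon$-solution of (1) can be found by solving $O(\log(J/\epsilon))$ cone problems, with $J\le n=\tilde O(J)$ and $\varrho=(\epsilon/J)^{O(1)}$. Each separation call costs at most one query. The additional cost is $\tilde O(1)$ rounds and $\tilde O(J)$ queries.*

The cones have dimension $d$, whereas homogenizing the epigraphs would give $d+2$. The sharp exponents depend on this saving.

**A barrier.** Let $O\subset\mathbb R^d_+$ be a closed convex cone with dual cone $O^*$. For $u\in\operatorname{int}O$, put

$$\Phi_O(u)=\max_{\ell_1,\dots,\ell_d\in O^*\setminus0}\log\frac{|\det(\ell_1,\dots,\ell_d)|}{\prod_k\ell_k(u)},\qquad \|v\|_u=\max_{\ell\in O^*\setminus0}\frac{|\ell(v)|}{\ell(u)},$$

and put $\Phi_O=+\infty$ elsewhere. This function is convex, increases when $O$ is cut, and satisfies $\Phi_O(su)=\Phi_O(u)-d\log s$. A maximizing tuple with $\ell_k(u)=1$ is a *frame* at $u$, and $e_1,\dots,e_d$ denotes its dual basis. The barrier is a variant of Vaidya's [13], and frames are barycentric spanners [14].

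The subroutine $\mathrm{Test}(u)$ queries the points $u\pm e_k/8$, for a frame of the current outer cone. It *passes* if they all lie in the true cone. A second subroutine uses Dudley's approximation of convex bodies [15] to learn a cone to relative accuracy $\beta\in(0,1]$.

**Lemma 2.** *For $q\in\operatorname{int}\mathcal K_i$, there is a procedure $\mathrm{Learn}(q)$ that returns $\ell\in O_i^*$ with $\ell(q)=1$. From then on, every $a\in O_i$ satisfies*

$$a+\beta\ell(a)q\in\mathcal K_i,\qquad \|a\|_\infty\le d\,\ell(a)\|q\|_\infty. \tag{2}$$

*Its number of rounds is logarithmic in $1/\beta$ and in $\|q\|/\operatorname{dist}(q,\partial\mathcal K_i)$. Each round has $O(\beta^{-(d-2)/2})$ queries.*

## 3 Our Method: Stochastic Parallel Block Cutting Planes

By (2), a block of a trial point that lies in $O_i$ becomes feasible when we add a small multiple of a suitable interior point. We obtain such points in two ways. Blocks of small mass are all repaired by one common point $z$. Each block of large mass is repaired by its own *helper*, assembled from earlier trial points. A helper may violate other cones, so it is repaired in turn by helpers of a lower level. Multiplicative weights [16] prevent these repairs from accumulating on any one block.

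**Parameters.** Let $L=\lceil C_0\log(n/\varrho)\rceil$, where $C_0=C_0(d)$ is large, and let $\beta\le L^{-4}$. Put

$$W=nL^2,\quad\theta=\sqrt W,\quad\gamma=L^{-3},\quad T=\lceil L^9\beta\theta\rceil,\quad\Delta=\frac{L^3W}T,\quad B=\Big\lceil\frac{8nL^2}T\Big\rceil,\quad\rho=\frac1{32d}.$$

Let $c=c(d)$ be the constant of Lemma 4 in Appendix A.

**The potential.** The method runs in phases, each consisting of $T$ epochs. A phase starts from points $z_i\in\operatorname{int}\mathcal K_i$ and computes the *mass forms* $m_i=\mathrm{Learn}(z_i)$. It works on

$$\mathcal X=\Big\{x\in C:\sum_im_i(x_i)\le W\Big\}.$$

It keeps a weight for each cone and for each epoch, initially $W/n$ and $W/T$ respectively. Abbreviating $m_i(x_i)$ to $m_i$, define

$$\Psi(x)=\sum_{i=1}^n w_i\big(\Phi_{O_i}(x_i)+L\big)+\sum_{i=1}^n\Big[m_i\big(\Phi_{O_i}(x_i/m_i)+L\big)+m_i\log m_i+1\Big], \tag{3}$$

with $\Psi=+\infty$ outside $\prod_i\operatorname{int}O_i$. The potential always refers to the current cuts and weights.

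An epoch starts at a minimizer $u$ of $\Psi$ on $\mathcal X$, with value $\Psi_0$. Its *trial set* is

$$\mathcal S=\{x\in\mathcal X:\Psi(x)\le\Psi_0+c\Delta\},$$

which shrinks as cuts arrive. Let $D(x)$ be the set of $i$ such that either $\mathrm{Test}(u_i)$ was run and failed in this epoch, or $\|x_i-u_i\|_{u_i}>\rho$. This norm refers to the outer cone at the start of the epoch. Put $D^+(x)=\{i\in D(x):m_i(x_i)>\theta\}$.

**Helpers.** A *package* is a tuple $P=(X,\omega,\zeta,v)$ with $\omega,\zeta\ge0$ and $X\in\omega C$. Here $v$ is a nonnegative vector indexed by cones and epochs. The entries $\zeta$ and $v$ record how much of $z$ the repair of $X$ will need. Packages are added and scaled componentwise, and the *cost* of $P$ is $\langle w,v\rangle$.

For each cone $i$ and level $r=0,\dots,L$ we keep a helper $(P^{i,r},q^{i,r},\ell^{i,r})$. At level 0 it is always $((0,0,W,0),\,Wz_i,\,m_i/W)$. At the other levels its initial value is $((0,0,1,0),\,z_i,\,m_i)$. In epoch $t$, for $x\in\mathcal S$ and a set $E$ of cones, define

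$$\operatorname{Rep}_r(x,E)=\big(x,1,0,\mathbf 1_{D(x)}+\mathbf 1_{\{t\}}\big)+\beta\sum_{j\in E}P^{j,r-1}. \tag{4}$$

To *record* $x$ at $(i,r)$ means to update

$$P^{i,r}\mathrel{+}=\operatorname{Rep}_r(x,D^+(x)\cup\{i\}),\qquad q^{i,r}\mathrel{+}=x_i+\beta q^{i,r-1},\qquad\ell^{i,r}=\mathrm{Learn}(q^{i,r}).$$

> **Algorithm 1** (one phase). For $t=1,\dots,T$:
>
> 1. Reset every helper of cost above $\Delta/\gamma$ to its initial value. Compute $u$.
> 2. Select each cone independently with probability $p_i^t=\min\{1,2m_i(u_i)/\theta\}$. Run $\mathrm{Test}(u_i)$ on the selected cones in parallel.
> 3. For $r=1,\dots,L$, repeat the following until no cone qualifies. In parallel, each $i$ for which some $x\in\mathcal S$ has $\ell^{i,r}(x_i)>1$ records one such $x$ at $(i,r)$. If the epoch reaches $B$ recordings, truncate the last batch there, call the epoch *full*, and go to Step 4.
> 4. Let $x^t$ minimize $\Psi$ on $\mathcal X$. If the epoch is not full and $x^t\in\mathcal S$, call it *good* and output $\operatorname{Rep}_{L+1}(x^t,D^+(x^t))$.
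> 5. Let $y^t$ be the sum of three vectors: $1/B$ times the total $v$ of the packages recorded in this epoch, the $v$ of its output if there is one, and the indicator of the tests that failed in Step 2. Set $w_k\leftarrow w_k(1+\gamma y_k^t)$ for every index $k$.
>
> If $\min_{\mathcal X}\Psi>L^2W$ in Step 1 or 4, stop the whole method. Otherwise let $(X,\omega,\zeta,v)$ be the sum of the outputs, put $\bar x=X/\omega$, and set $z\leftarrow(z+\bar x)/2$.

We start from $z^0=\varrho^{-2}o$ and run $s=\lceil\log_2(2\varrho^{-3})\rceil$ phases. Then $z=(1-2^{-s})x+2^{-s}z^0$ for a point $x\in C$, which we return.

### Convergence Analysis

For $1\le R\le\sqrt J$, put

$$Q(R)=J\big(\sqrt J/R\big)^{(d-2)/2}.$$

**Theorem 1.** *Fix $d\ge2$ and let $0<\epsilon\le1/3$. For every $R\in[1,\sqrt J]$, the method with $\beta=L^{-4}R/\sqrt J$ finds an $\epsilon$-solution of (1) with probability at least $1-\epsilon$. It uses $\tilde O(R)$ rounds and $\tilde O(Q(R))$ queries in total.*

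The lower bounds also cover *proximal queries*, which return the exact minimizer of $f_j$ plus any strictly convex quadratic. These include the block updates of SP-BCD, with any stepsizes.

**Theorem 2.** *Fix $d\ge3$, let $J$ be sufficiently large, and let $\epsilon=J^{-2}$. Consider any randomized algorithm that uses subgradient and proximal queries, and finds an $\epsilon$-solution of every instance with probability at least $2/3$.*

*(a) There is $c_1=c_1(d)>0$ such that, for every $R\in[1,\sqrt J]$, an algorithm with at most $c_1Q(R)$ queries needs $\tilde\Omega(R^{2/3})$ rounds.*

*(b) For every $\delta>0$ there is $\delta'>0$ such that an algorithm with at most $J^{1+\delta'}$ queries needs at least $J^{1/2-\delta}$ rounds.*

Appendices A and B contain the proofs.

*Remark.* The method has no strong convexity or penalty parameter, and no norm of $A$ enters its bounds. Other Lipschitz constants and diameters affect only the logarithms, by rescaling.

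## 4 Applications

### 4.1 The Number of Blocks per Round

Every algorithm needs $\Omega(J)$ queries, as the functions $f_j(x_j)=|x_{j1}\pm1|$ with random signs show. We therefore say that the speedup is *linear* if $J^{1+o(1)}/K$ rounds of $K$ queries suffice.

**Corollary.** *For $d\ge2$ and $K$ queries per round, (1) can be solved in*

$$\tilde O\Big(1+\frac JK+\sqrt J\Big(\frac{\sqrt J}K\Big)^{2/d}\Big)\ \text{rounds}.$$

*For $d\ge3$, $\epsilon=J^{-2}$ and any fixed $\delta>0$:*

1. *The speedup is linear for $K\le\sqrt J$. It is not linear for any algorithm when $K\ge J^{1/2+\delta}$.*
2. *$\tilde O(1)$ rounds suffice for $K\ge J^{(d+2)/4}$, while $J^{\Omega(1)}$ rounds are necessary for $K\le J^{(d+2)/4-\delta}$.*
3. *For $K=J$, $\tilde O(J^{1/2-1/d})$ rounds suffice and $\tilde\Omega(J^{(d-2)/(3d-2)})$ are necessary.*

*Proof.* Splitting large batches in Theorem 1 gives $\tilde O(R+Q(R)/K)$ rounds. Choose $R=\sqrt J(\sqrt J/K)^{2/d}$, truncated to $[1,\sqrt J]$. This gives all the upper bounds.

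The lower bound in item 1 follows from Theorem 2(b) with $\delta/2$. Theorem 2(a) gives the lower bound $\tilde\Omega(\min\{R^{2/3},Q(R)/K\})$ for every $R$. Take $R$ to be a small power of $J$ for item 2, and balance the two terms for item 3. ∎

### 4.2 Resource Sharing and Pairwise Models

In Example 1, suppose that each agent controls at most two variables. Then the coordinator needs only polylogarithmically many exchanges with the agents, however many constraints there are and however badly they are conditioned.

In Example 2, the same holds for any convex pairwise energy $\sum_{(a,b)}f_{ab}(\xi_a,\xi_b)$, independently of the diameter or spectral gap of the underlying graph. By Theorem 2, the guarantee for arbitrary couplings cannot be extended to blocks of three variables.

## 5 Conclusion and Future Work

For Sep-CCSP problems with blocks of fixed dimension, we have determined where linear parallel speedup ends and how much work polylogarithmically many rounds require. Between these two points our bounds do not match. With about $Q(R)$ queries, we know only that the number of rounds lies between $R^{2/3}$ and $R$, up to logarithms.

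The results concern oracle complexity. The coordinator solves large explicit convex programs, the logarithmic factors are not optimized, and the hard instances couple the blocks through a polytope with exponentially many vertices. Closing the intermediate gap and finding a practical implementation remain open.

## Appendix A: Proof of Theorem 1

We use the following standard fact [17]. In fixed dimension, the ellipsoid method minimizes a Lipschitz convex function over a convex body with known inner and outer balls. It returns a feasible query point, after a number of queries logarithmic in the accuracy and in these bounds. The method is deterministic, so its guarantee also holds for every other instance that has the same bounds and is consistent with the answers. We call this *replay*.

### A.1 Proof of Lemma 1

We keep a point $\hat x$ and affine minorants $p_j\le f_j$. Each $p_j$ is a convex combination of observed linearizations. Put $\underline F=\min(h+\sum_jp_j)$ and $G=F(\hat x)-\underline F$. Starting from a minimizer of $h$ and the linearizations there gives $G\le2J$. It suffices to show that, while $G>\epsilon$, one cone problem reduces $G$ by a factor $0.95$.

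Put $\phi_j=f_j-p_j$ and $\bar h=h+\sum_jp_j-\underline F$. These functions are nonnegative, they sum to $G$ at $\hat x$, and each $\phi_j$ is 2-Lipschitz. Let $\nu=G/(1000J)$.

**The cones.** Consider all indices $i=(j,\sigma,\mu,\tau)$, where:

- $\sigma$ is a facet of $[-1,1]^d$;
- $\mu\le2$ belongs to $\{2^k\nu:k\ge0\}$;
- $\tau\le2G$ belongs to $\{1.02^k\nu:k\ge0\}$.

Let $\sigma^+$ be $\sigma$ dilated by 2 about its center, and let $\lambda_i$ be the linear form equal to 1 on $\mu\sigma^+$. Define

$$\mathcal K_i=\mathbb R_+\cdot\{a\in\mu\sigma^+:\phi_j(\hat x_j+a)\le\tau\}.$$

A point outside $\mathcal K_i$ is separated by a facet of $\mathbb R_+\sigma^+$ or by a homogenized linearization of $\phi_j$.

For all $i$ in parallel, minimize $\phi_j(\hat x_j+\cdot)$ over $\mu\sigma$ to accuracy $\nu/2$. Keep $i$ only if the value found is at most $\tau-\nu/2$. The point found then has a ball of radius $\Omega(\nu)$ in $\mathcal K_i$, and gives $o_i$ after normalization. Every block keeps the indices with smallest $\mu$ and largest $\tau$, so $n\ge J$. A fixed linear change of coordinates puts each $\mathbb R_+\sigma^+$ inside the orthant.

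Let $I_j$ be the set of kept indices of block $j$. Let $C$ consist of all $(a_i)$ such that $a_i\in\mathbb R_+\sigma_i^+$, such that $\sum_{i\in I_j}\lambda_i(a_i)\le3/4$ for each $j$, and such that some $x$ satisfies

$$\Big\|x_j-\hat x_j-\sum_{i\in I_j}a_i\Big\|_\infty\le\nu\quad\text{for all }j,$$

$$\bar h(x)+\sum_j\Big[\phi_j(\hat x_j)+\sum_{i\in I_j}\lambda_i(a_i)\big(\tau_i-\phi_j(\hat x_j)\big)\Big]\le0.9\,G. \tag{5}$$

Take $\varrho$ to be a sufficiently high constant power of $\epsilon/J$.

**If a point is returned,** move each $a_i$ into $\mathcal K_i$ by a change of size $O(\varrho)$. By convexity, the $j$-th bracket in (5) then bounds $\phi_j(\hat x_j+\sum_{i\in I_j}a_i)$. Hence the associated $x$ has $F(x)-\underline F\le0.9G+5J\nu\le0.95G$, and it becomes the new $\hat x$.

**If no witness remains,** let $\check f_j$ be the maximum of all observed linearizations, including one at $\hat x_j$. Put $\check\phi_j=\check f_j-p_j\ge0$. We claim that $\min(\bar h+\sum_j\check\phi_j)>G/2$. Given this, the minimax theorem provides convex combinations $p_j$ of observed linearizations that raise $\underline F$ by $G/2$.

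Suppose instead that some $x^\circ$ has value at most $G/2$. We construct a witness, using $x=\hat x+(x^\circ-\hat x)/4$. Start with all $a_i=0$. For each block with $\|x_j^\circ-\hat x_j\|_\infty\ge\nu$, choose $s\in(1/2,1]$, $\mu$ and $\sigma$ so that $a=s(x_j^\circ-\hat x_j)\in\mu\sigma$. Choose the least admissible

$$\tau\ge(1-s)\phi_j(\hat x_j)+s\check\phi_j(x_j^\circ)+\nu.$$

Then $\check\phi_j(\hat x_j+a)\le\tau-\nu$. So $a$ satisfies every cut for this index, and by replay the index was kept. Set $a_i=a/(4s)$, so that $\lambda_i(a_i)<1/2$.

For every block, including those left at zero, the bracket in (5) is at most

$$\tfrac34\phi_j(\hat x_j)+\tfrac14\check\phi_j(x_j^\circ)+0.01\big(\phi_j(\hat x_j)+\check\phi_j(x_j^\circ)\big)+\nu.$$

The left side of (5) is therefore at most $0.891G$. Adding $\sqrt\varrho\,o_i$ to every $a_i$ keeps the point in $C$ and makes it a witness. This is a contradiction. ∎

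### A.2 The Barrier

**Lemma 3.** *Let $u,v\in\operatorname{int}O$, write $\Phi=\Phi_O$, and let $(\ell_k)$ be a frame at $u$.*

*(a) $\|a\|_u\le\sum_k|\ell_k(a)|\le d\|a\|_u$ for every $a$. Moreover,*
$$-d\log\|u\|_\infty\le\Phi(u)\le-d\log\operatorname{dist}(u,\partial O).$$

*(b) If $\|v-u\|_u\ge s$ with $s\le1$, then $\Phi(u)+\Phi(v)-2\Phi(\frac{u+v}2)\ge s^2/(9d)$.*

*(c) If $a\in O$ and $\ell(a)\ge\ell(u)>0$ for some $\ell\in O^*$, then $\Phi(u+a)\le\Phi(u)-1/2$.*

*(d) If $\mathrm{Test}(u)$ passes, the true cone contains every $v$ with $\|v-u\|_u\le4\rho$. If it fails, its cut raises $\Phi(v)$ by at least 1 whenever $\|v-u\|_u\le\rho$.*

*Proof.* (a) Replacing $\ell_k$ by $\ell/\ell(u)$ multiplies the determinant by $\ell(e_k)/\ell(u)$. Maximality gives $|\ell(e_k)|\le\ell(u)$, and the norm bounds follow from $a=\sum_k\ell_k(a)e_k$. The bounds on $\Phi$ come from the coordinate forms and from Hadamard's inequality.

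(b) Put $e=(v-u)/2$, and use a frame $(\ell_k')$ at the midpoint $\bar u$ to bound $\Phi(u)$ and $\Phi(v)$ from below. The left side is then at least $-\sum_k\log(1-\ell_k'(e)^2)\ge\|e\|_{\bar u}^2/d$. Also $\|e\|_{\bar u}\ge s/(2+s)\ge s/3$.

(c) A frame $(\ell'_k)$ at $u+a$ gives $\Phi(u)-\Phi(u+a)\ge\sum_k\ell_k'(a)\ge\|a\|_{u+a}\ge1/2$.

(d) The first claim follows from (a), since $4\rho d=1/8$. For the second, let $\ell$ be the cut and put $\lambda=\max_k|\ell(e_k)|$. Then $\ell(u)<\lambda/8$, so $\ell(v)<\lambda/8+\lambda/32<\lambda/6$. Substituting $\ell$ into the frame shows that the new value at $v$ is at least $\Phi(u)+\log6-d\log(1+\rho)$. The old value is at most $\Phi(u)-d\log(1-\rho)$. ∎

**Proof of Lemma 2.** Repeat $\mathrm{Test}(q)$ until it passes. Lemma 3(a) and (d) bound the number of failures. Put $\ell=\frac1d\sum_k\ell_k$ for the last frame. The second part of (2) follows from Lemma 3(a), because the coordinate forms belong to $O_i^*$.

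Use the $\ell_k$ as Euclidean coordinates, and work in the hyperplane $\{\ell=1\}$. The slices of $\mathcal K_i$ and $O_i$ contain the ball of radius $1/(8d)$ about $q$ and lie in the ball of radius $d$. Put $\eta^2=\beta/(16d)$, and take an $\eta$-net of the sphere of radius $2d$. It has $O(\beta^{-(d-2)/2})$ points.

For each net point $p$, in parallel, minimize $\|p-a\|$ over the slice $S$ of $\mathcal K_i$ to accuracy $\eta^2$. Let $S'$ be the slice of the resulting outer cone. Replay gives $\operatorname{dist}(p,S)\le\operatorname{dist}(p,S')+\eta^2$.

Let $a\in S'\setminus S$, let $\pi$ be its projection on $S$, and let $e$ be the unit vector along $a-\pi$. Take a net point $p$ within $\eta$ of the point where the ray $a+\mathbb R_+e$ meets the sphere. Then $\langle e,p-a\rangle\ge1$, and the component of $p-a$ orthogonal to $e$ has norm at most $\eta$. Hence

$$\langle e,p-\pi\rangle\le\operatorname{dist}(p,S)\le\|p-a\|+\eta^2\le\langle e,p-a\rangle+2\eta^2.$$

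Thus $\|a-\pi\|\le\beta/(8d)$, and $a+\beta q=\pi+\beta(q+(a-\pi)/\beta)\in\mathcal K_i$. Homogeneity gives (2). ∎

### A.3 One Phase

We assume that $\|z_i\|\le\varrho^{-2}$ and that $z_i$ has a ball of radius $\varrho^{O(1)}$ in $\mathcal K_i$. Section A.4 verifies this by induction. By (2) and Lemma 3(a), every term of (3) is then nonnegative on $\mathcal X$. Every term is also convex, since $m_i\Phi(x_i/m_i)$ is a perspective. New cuts and larger weights can only increase $\Psi$.

**Lemma 4.** *There is $c=c(d)\in(0,1]$ such that, during Steps 3 and 4, every $x\in\mathcal X$ with $\Psi(x)<\infty$ satisfies*

$$\Psi(x)-\Psi_0\ge c\sum_{i\in D(x)}\big(w_i+m_i(x_i)\big).$$

*Proof.* Let $\Psi^\circ$ be the potential at the start of the epoch. By Lemma 3(d), each failed test with $\|x_i-u_i\|_{u_i}\le\rho$ contributes at least $w_i+m_i(x_i)$ to $\Psi(x)-\Psi^\circ(x)$. Since $u$ minimizes $\Psi^\circ$,

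$$\Psi^\circ(x)-\Psi_0\ge\Psi^\circ(x)+\Psi^\circ(u)-2\Psi^\circ\big(\tfrac{x+u}2\big).$$

Every term of (3) contributes a nonnegative midpoint gap to the right side. Suppose $\|x_i-u_i\|_{u_i}>\rho$, and put $m=m_i(u_i)$ and $m'=m_i(x_i)$. The first sum in (3) contributes $\Omega(w_i)$ by Lemma 3(b). For the second sum there are two cases.

- If $|m'-m|>\rho m/4$, the term $m_i\log m_i$ contributes at least $(m-m')^2/(4\max\{m,m'\})=\Omega(m')$.
- Otherwise $a=u_i/m$ and $a'=x_i/m'$ satisfy $\|a'-a\|_a\ge\rho/2$. By convexity, the perspective term contributes at least $\min\{m,m'\}\,[\Phi(a)+\Phi(a')-2\Phi(\frac{a+a'}2)]$. This is $\Omega(m')$ by Lemma 3(b). ∎

For $x\in\mathcal S$, Lemma 4 gives $\sum_{i\in D(x)}w_i\le\Delta$ and $|D^+(x)|\le\Delta/\theta$. Every set $E$ used in (4) therefore satisfies

$$\beta|E|\le\beta\Delta/\theta+\beta\le L^{-6}+L^{-4}\le\gamma. \tag{6}$$

Put $b_i^t=p_i^t$ if $\mathrm{Test}(u_i)$ would fail in epoch $t$, and $b_i^t=0$ otherwise. These numbers are used only in the analysis. The *completion* of a package is

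$$[P]_j=X_j+\Big(\zeta+\beta\theta\Big(v_j+\sum_tv_tb_j^t\Big)\Big)z_j,$$

which is linear in $P$.

**Lemma 5.** *Every helper package and every package formed by (4) has $[P]_j\in\mathcal K_j$ for all $j$. Moreover, $[P^{i,r}]_i-q^{i,r}\in\mathcal K_i$ and $q^{i,r}-z_i\in\mathcal K_i$.*

*Proof.* The claims hold initially and after resets. When $\operatorname{Rep}_r(x,E)$ is formed, we have $\ell^{j,r-1}(x_j)\le1$ for all $j$. For $r=1$ this follows from the definition of $\mathcal X$. For $r>1$ it holds because level $r-1$ has finished and $\mathcal S$ only shrinks. By induction, the helpers in (4) contribute elements of $\mathcal K_j$. There are four cases.

- If $j\in E$, the completion lies in $x_j+\beta q^{j,r-1}+\mathcal K_j$, and $x_j+\beta q^{j,r-1}\in\mathcal K_j$ by (2).
- If $j\in D(x)\setminus E$, then $m_j(x_j)\le\theta$, so $x_j+\beta\theta z_j\in\mathcal K_j$ by (2).
- If $j\notin D(x)$ and its test would pass, then $x_j\in\mathcal K_j$ by Lemma 3(d).
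- If $j\notin D(x)$ and its test would fail, then $j$ was not selected. So $p_j^t<1$ and $\theta b_j^t=2m_j(u_j)\ge m_j(x_j)$, and (2) applies.

The first case, with $j=i$, also shows that a recording preserves both claims about $q^{i,r}$. ∎

**Lemma 6.** *A helper receives fewer than $L$ recordings between resets. Every package formed by (4) has $\|v\|_\infty\le\omega\le2$, and has cost at most $4\Delta$ when it is formed. Every output has $\zeta\le3\gamma$.*

*Proof.* We argue by induction over time, together with the bound $m_i(q^{i,r})\le3LW$. A recording adds at most $W+3\beta LW\le2W$ to this mass, so the bound holds through $L$ recordings. By (2) and Lemma 3(a), $\Phi_{\mathcal K_i}(q^{i,r})$ can then fall by only $O(\log(LW/\varrho))<L/2$. Each recording lowers it by at least $1/2$, by Lemma 3(c). This proves the first claim.

Inductively, a helper has $\omega\le2L$ and cost at most $\Delta/\gamma+4L\Delta\le2\Delta/\gamma$. By (6), a new package has $\omega\le1+2\gamma L\le2$ and cost at most $\Delta+W/T+2\Delta\le4\Delta$. Sums preserve the inequality $\|v\|_\infty\le\omega$.

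Finally, $L\gamma\le1/2$ implies that helpers of level $r$ have $\zeta\le2+2^{-r}W$. This is at most 3 at level $L$, and (6) gives the last claim. ∎

**Lemma 7.** *Throughout a phase, $\|w\|_1\le11W$. If the phase is completed, then $\sum_ty_k^t\le L^4$ for every $k$, and at least $T/2$ epochs are good.*

*Proof.* Call $\Psi(x^t)-\Psi_0$ the *rise* of epoch $t$. The rises of completed epochs sum to at most $L^2W$. By Lemma 4, the failed tests of an epoch have total weight at most $1/c$ times its rise. Together with Lemma 6, this bounds the total increase in weight by

$$\gamma(8T\Delta+L^2W/c)\le9W.$$

The initial total is $2W$, which proves the first claim. Since $y_k^t\le5$, we have $\log(1+\gamma y_k^t)\ge\gamma y_k^t/2$. Therefore

$$\sum_ty_k^t\le2\gamma^{-1}\log(11\max\{n,T\})\le L^4.$$

An epoch with $x^t\notin\mathcal S$ has rise above $c\Delta$. There are at most $L^2W/(c\Delta)\le T/4$ such epochs.

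It remains to count the full epochs. The vectors $v$ of all recorded packages sum to at most $BL^4$ in each coordinate. Each reset discards recorded packages of total cost above $\Delta/\gamma$, and no recorded package is discarded twice. Weights only increase, so the number of resets is at most

$$\frac{11W\cdot BL^4}{\Delta/\gamma}=\frac{11BT}{L^2}.$$

By Lemma 6, there are at most $L(nL+11BT/L^2)\le BT/4$ recordings. Hence at most $T/4$ epochs are full. ∎

If $\xi$ is Bernoulli with mean $b$, then $\mathbb Ee^{b/2-\xi}\le1$. Apply this, conditionally in each epoch, to the indicator that the test of cone $i$ is run and fails. With probability at least $1-ne^{-L}$, every sum $\sum_tb_i^t$ is at most $2L$ plus twice the number of failures of cone $i$. By Lemma 7 it is then at most $3L^4$.

On this event, consider the completion of the summed output. The coefficient of $z_j$ is at most $3\gamma T+4\beta\theta L^8\le T/4\le\omega/2$. Lemma 5 gives

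$$\bar x\in C,\qquad\bar x_j+\tfrac12z_j\in\mathcal K_j\quad\text{for all }j. \tag{7}$$

### A.4 Successive Phases

By (7), the new point $z'=(z+\bar x)/2$ satisfies $z_i'-z_i/4\in\mathcal K_i$. Over $s=O(\log(1/\varrho))$ phases, this preserves the assumptions of Section A.3. If all phases are completed, the returned point has $\operatorname{dist}(x_i,\mathcal K_i)\le2^{1-s}\varrho^{-2}\le\varrho$.

Suppose that the method stops while a witness $x^*$ remains. Then $x^*$ was a witness at all earlier times. In any phase with $x^*\in\mathcal X$, the first sum in (3) at $x^*$ is at most $22LW$ and the second is at most $4LW$. So $\Psi(x^*)<L^2W$, and that phase cannot stop. We reach a contradiction by showing that $x^*\in\mathcal X$ in every phase.

In the first phase, $z_i^0-x_i^*\in\mathcal K_i$, so $m_i(x_i^*)\le1$.

Now assume $x^*\in\mathcal X$. In a good epoch put $M_i^t=\|x_i^*\|_{x_i^t}$, using the current outer cone. By Lemma 3(a), the derivative of $\Phi_{O_i}$ at $x_i^t$ in the direction $x_i^*-x_i^t$ is at most $d-M_i^t$. The second sum in (3) is convex and nonnegative, so its derivative in the direction $x^*-x^t$ is at most $4LW$. Optimality of $x^t$ gives $\sum_iw_iM_i^t\le11dW+4LW$. Since $w_i\ge W/n$,

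$$\sum_iM_i^t\le5Ln.$$

Consider $a_i=x_i^t-\rho x_i^*/M_i^t$. This point lies in $O_i$, and no form in $O_i^*$ is larger at $a_i$ than at $x_i^t$. For $i\notin D(x^t)$ it also satisfies $\|a_i-u_i\|_{u_i}\le\rho+\rho(1+\rho)\le4\rho$. So all four cases in Lemma 5 remain valid with $a_i$ in place of $x_i^t$. This strengthens (7) to

$$\bar x_i+\tfrac12z_i-\kappa_ix_i^*\in\mathcal K_i,\qquad\kappa_i=\frac\rho\omega\sum_{t\text{ good}}\frac1{M_i^t}.$$

It follows that $z_i'-\kappa_ix_i^*/2\in\mathcal K_i$, so the next mass form has $m_i'(x_i^*)\le2/\kappa_i$. Now $\omega$ is at most twice the number of good epochs, and the harmonic mean is at most the arithmetic mean. Hence

$$\sum_im_i'(x_i^*)\le20Ln/\rho\le W,$$

as required.

**Cost.** By Lemma 6, an epoch has at most $L^2$ parallel batches of calls to Learn. A phase therefore takes $\tilde O(T)=\tilde O(R)$ rounds. It makes at most $n+BT=\tilde O(n)$ calls to Learn.

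Step 2 selects at most $2\theta$ cones per epoch in expectation. By a Chernoff bound it selects at most $4T\theta+L=\tilde O(n)$ cones per phase, except with probability $e^{-L}$. The total number of queries is thus $\tilde O(n\beta^{-(d-2)/2})=\tilde O(Q(R))$.

We terminate any run that exceeds these budgets. A union bound over the phases and the cone problems of Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

The notation here is independent of Appendix A. The instance has $T$ stages, and the relevant place in each stage is determined by secrets stored in earlier stages. We hide the secrets by code-based secret sharing [18]. We prevent skipping ahead by a depth-robust graph, as in proofs of sequential work [19].

### B.1 The Instance

The parameters are $\beta\le1/2$, an integer $T$, a multiple $H$ of 3, and powers of two $q$ and $N$. Put $M=qN$. We always take $H$ to be at least a large constant times $\log^2(TM)$. The following four objects are public.

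1. **Directions.** We choose unit vectors $\theta_1,\dots,\theta_N\in\mathbb R^{d-1}$ whose open cones $\{v:\langle\theta_\ell,v\rangle>(1-\beta)\|v\|\}$ are disjoint. Packing spherical caps allows $N=\Theta(\beta^{-(d-2)/2})$.

2. **Codes.** We choose linear codes $\mathcal C_0\subset\mathcal C_1\subset\mathbb F_2^H$ of dimensions $H/3$ and $2H/3$, such that $\mathcal C_1$ and $\mathcal C_0^\perp$ have distance at least $H/20$. Random codes work, because a Hamming ball of radius $H/20$ has at most $2^{0.29H}$ points.

3. **A graph.** Erdős, Graham and Szemerédi [20] construct acyclic digraphs on $T$ vertices, with $O(T\log T)$ edges, in which deleting any $c_0T$ vertices leaves a path on $c_0T$ vertices. Here $c_0>0$ is absolute. After removing the outgoing edges of the vertices of largest outdegree and halving $c_0$, we may assume that all outdegrees are $O(\log T)$.

4. **Permutations.** We choose permutations $\pi_{k,a,\ell}$ of $[q]$, for $k\in[H]$, $a\in\{0,1\}$ and $\ell\in[N]$. They are fixed in Section B.2.

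Blocks are indexed by $(t,k,a,p)\in[T]\times[H]\times\{0,1\}\times[q]$. We will have $2THq=\Theta(J)$, and we pad with trivial blocks.

Each stage has $M$ *nodes* $w=(y,\ell)\in[q]\times[N]$, which we identify with $\mathbb F_2^{\log_2M}$. In stage $t$, node $w$ has direction $\ell$ and *meets* the $2H$ blocks $(t,k,a,\pi_{k,a,\ell}(y))$. Each block meets exactly one node of each direction.

A *run* is a sequence $\mathbf c=(c_1,\dots,c_T)\in\mathcal C_1^T$. The coset of $c_t$ modulo $\mathcal C_0$ carries $H/3$ bits. We read disjoint groups of $\log_2M$ of these bits as *pads*, one for each edge leaving $t$. Let $w_t(\mathbf c)$ be the sum of the pads on the edges entering $t$.

Define $x(\mathbf c)$ as follows. For every $t$ and $k$, take the block with $a=c_{t,k}$ that is met by $w_t(\mathbf c)$, and set it to $(1,\theta_\ell)$, where $\ell$ is the direction of that node. All other blocks are zero. The coupling $h$ is the indicator of the convex hull of all the $x(\mathbf c)$. This has the form (1) with $A=I$.

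**Hidden data.** Draw a uniform run $\mathbf c^*$, and call $w_t^*=w_t(\mathbf c^*)$ the *true node* of stage $t$. Give each node a string $\xi_{t,w}\in\mathbb F_2^H$. The true node receives $c_t^*$, and the others receive independent uniform strings.

Direction $\ell$ is *closed* in block $(t,k,a,p)$ if the node $w$ of that direction meeting the block has $\xi_{t,w,k}\ne a$. For $(m,v)\in\mathbb R\times\mathbb R^{d-1}$, put

$$f^0=\max\{0,\|v\|-m\},\qquad\psi_\ell=\langle\theta_\ell,v\rangle-(1-\beta)m,\qquad f_j=\frac1d\max\Big\{f^0,\max_{\ell\text{ closed in }j}\psi_\ell\Big\}.$$

Then $F\ge0$ and $F(x(\mathbf c^*))=0$.

**Lemma 8.** *Each query can be answered by reading at most one bit of $\xi$, at a position determined by the query.*

*Proof.* If $\psi_\ell>f^0$, then $\langle\theta_\ell,v\rangle>(1-\beta)m$ and $\langle\theta_\ell,v\rangle+\beta m>\|v\|$. Eliminating $m$ gives $\langle\theta_\ell,v\rangle>(1-\beta)\|v\|$. So the open regions $Z_\ell=\{\psi_\ell>f^0\}$ are disjoint, which settles subgradient queries.

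For a proximal query, first compute the answer for $f^0/d$. It is correct unless it lies in some $Z_\ell$ with $\ell$ closed. In that case compute the answer for $\max\{f^0,\psi_\ell\}/d$. This point lies in the closure of $Z_\ell$, since otherwise it would be a local minimizer of the first problem. It therefore lies in no other region, and is correct. ∎

### B.2 An Accurate Solution Reveals the Hidden Run

With probability at least $0.99$, the string of every node other than the true ones has distance at least $H/20$ from $\mathcal C_1$. We work on this event.

Write an $\epsilon$-solution as $\mathbb E\,x(\mathbf c)$, for some distribution on runs. Fix a stage $t$, and put

$$e_w=\Pr[w_t(\mathbf c)=w,\ c_t\ne\xi_{t,w}].$$

For each of two parameter choices we will show that

$$e_{w_t^*}\le1/(10T). \tag{8}$$

A run that first differs from $\mathbf c^*$ at stage $t$, in topological order, is counted in $e_{w_t^*}$. So (8) gives $\Pr[\mathbf c=\mathbf c^*]\ge0.9$, and the solution determines $\mathbf c^*$.

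A block of the solution has the form $\sum_\ell y_\ell(1,\theta_\ell)$, where the *load* $y_\ell$ is the probability that the run uses direction $\ell$ there. Since $f_j\le\epsilon$, every closed direction satisfies

$$\beta y_\ell\le2\sum_{\ell'\ne\ell}y_{\ell'}+d\epsilon. \tag{9}$$

The direction of a node $w$ is closed in exactly $H$ of its blocks. Its loads in those blocks are each at most $e_w$. By the distance properties, they sum to at least $He_w/20$.

**Parameters for (a).** Take

$$\beta=\frac R{2\sqrt J},\qquad N=\Theta(\beta^{-(d-2)/2}),\qquad H=\Theta(T\beta^{-1}\log^2J),\qquad2H\le q<4H,$$

with a large constant in $H$. Take $T$ as large as $2THq\le J$ permits. Then $T=\Theta((R^2/\log^4J)^{1/3})$. The claim is trivial if this quantity is bounded, so assume that it is large.

For independent random permutations, two nodes share $r$ or more blocks with probability at most $1/r!$. We can therefore fix permutations for which any two nodes share at most $r=O(\log J)$ blocks. Summing (9) over the closed blocks of $w_t^*$ gives

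$$\beta He_{w_t^*}/20\le2r+Hd\epsilon,$$

which implies (8).

**Parameters for (b).** Fix an integer $g\ge1$. Take $N$ equally spaced directions on a circle, and put

$$\beta=N^{-2},\qquad\Lambda=100N^{3(g+1)},\qquad T=\lfloor N^{3g^2}/11\rfloor,\qquad H=\Theta(\Lambda\log^2N).$$

Let $q$ be the least power of two above $2^{241}\Lambda^g$. Take $N$ to be the largest power of two with $2THq\le J$. Then

$$J=\Theta_g\big(N^{3(2g^2+2g+1)}\log^2N\big). \tag{10}$$

We choose the permutations to have the following property.

> **Expansion.** If $U\subset U'$ are sets of nodes with $1\le|U|\le\Lambda^{g-1}$ and $|U'|\le\Lambda|U|$, then some node of $U$ shares fewer than $H/40$ of its blocks with other nodes of $U'$.

Independent random permutations have this property with positive probability. Fix $U$ and $U'$, and put $u=|U|$. Expose the blocks of $U'\setminus U$ first, and then make the $2Hu$ choices for $U$ one at a time. Each choice hits an occupied block with conditional probability at most $2^{-240}$. A violation needs at least $Hu/80$ such hits, so its probability is at most $2^{2Hu}2^{-3Hu}$. There are at most $(M+1)^{\Lambda u}$ pairs of sets, and $H\gg\Lambda\log M$, so a union bound applies.

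Put $\tau_k=(100N^3)^{-k}/(10T)$ and $U_k=\{w:e_w\ge\tau_k\}$. Suppose that (8) fails, so that $w_t^*\in U_0$.

Let $w\in U_k$ with $k<g$. At least $H/40$ of its closed blocks carry a load of at least $\tau_k/40$ in its direction. By (9) and $\epsilon=J^{-2}$, the other loads in each such block sum to at least $\beta\tau_k/100$. So another node $w'$ has load at least $\tau_{k+1}$ there. This node belongs to $U_{k+1}$: either it is the true node, or $e_{w'}=\Pr[w_t(\mathbf c)=w']$.

Applying expansion to a subset of $U_k$ of size $\Lambda^k$ now gives $|U_{k+1}|\ge\Lambda^{k+1}$, by induction. Hence

$$1\ge\sum_we_w\ge\Lambda^g\tau_g=\frac{N^{3g^2}}{10T}>1.$$

This contradiction proves (8).

### B.3 Finding the Hidden Run Takes Many Rounds

Consider a simpler game. *Opening* a node reveals whether it is true and, if it is, reveals the coset of $c_t^*$.

Since $\mathcal C_0^\perp$ has distance at least $H/20$, any set of fewer than $H/20$ bits of a node's string is uniform, even given all the cosets. By Lemma 8, we can therefore simulate the algorithm in this game, round for round. We answer with fresh random bits until a node has been asked for $H/20$ positions. We then open it and sample the rest of its string conditionally.

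One further round opens the $T$ nodes of the run determined by the output. So an algorithm with $Q$ queries and $r$ rounds gives a strategy with $Z\le20Q/H+T$ openings and $r+1$ rounds. With probability at least $0.65$, this strategy opens all the true nodes.

Call a stage *lucky* if its true node is first opened in a round at whose start the true node of some parent stage is unopened. Process the openings of a round one at a time, and reveal cosets only at the end of the round. A pad influences only the true node of the stage that its edge enters. So, while a parent's coset is hidden, $w_t^*$ is uniform among the unopened nodes of stage $t$.

Each of the first $M/2$ openings in a stage is thus lucky with probability at most $2/M$. At most $2Z/M$ stages receive more openings than that. The expected number of lucky stages is therefore at most $4Z/M$.

Suppose that $Q\le c_2JN$ for a sufficiently small constant $c_2$. Since $JN=\Theta(THM)$, Markov's inequality shows that fewer than $c_0T$ stages are lucky with probability at least $1/2$. With positive probability, this happens and all the true nodes are opened as well. The graph then has a path of $c_0T$ stages, none of them lucky. Their true nodes are opened in strictly increasing rounds, so

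$$r+1\ge c_0T.$$

With the parameters for (a), we have $JN=\Theta(Q(R))$ and $T=\tilde\Omega(R^{2/3})$.

With the parameters for (b), equation (10) gives $N=J^{\Omega(1/g^2)}$ and $T=J^{g^2/(2g^2+2g+1)-o(1)}$. Taking $g$ large in terms of $\delta$ completes the proof. ∎
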